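# Polynomially many snapshots tell a stable constrained switching system from an unstable one when the modes are invertible

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations are needed to learn the constrained joint spectral radius (CJSR) of an unknown switching linear system, when only the endpoints of random trajectories of length $l$ are seen. Scenario-based guarantees in general require about $2^{lh}$ observations, where $h$ is the entropy of the constraining automaton. We show that this cost is not intrinsic. Any two systems with invertible modes and different CJSRs can be distinguished from a number of noise-free observations that is polynomial in $l$. For strongly irreducible and proximal systems with invertible modes, we also give an explicit estimator. It reaches any prescribed relative accuracy from polynomially many observations, uniformly on compact classes and under bounded independent multiplicative noise. The degrees of these polynomials depend on the systems (and, for the estimator, on the accuracy), and we do not compute them. We prove that no universal degree exists, and that order $2^{lh}$ observations can be necessary when singular modes are allowed.

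## 1. Introduction

This paper concerns the number of observations needed to decide whether an unknown *constrained switching linear system* is stable, when many switches occur between two measurements.

**Switching systems.** Given matrices $\mathbf\Sigma=(A_1,\dots,A_m)$ in $\mathbb R^{n\times n}$, consider the dynamics
$$x_{t+1}=A_{\sigma(t)}x_t ,$$
where the sequence $\sigma$ must label a path in an automaton $\mathbf G$. The worst-case growth rate is the *constrained joint spectral radius* (CJSR) $\rho(\mathbf G,\mathbf\Sigma)$. The system is asymptotically stable exactly when this rate is below $1$ (Dai, 2012).

**Data-driven approach.** Kenanian et al. (2019) and Berger et al. (2021) used scenario optimization to bound the growth rate under arbitrary switching. Banse et al. (2022a) extended the method to an unknown automaton. Their program uses pairs $(x_0,x_l)$, which we call *snapshots*. Its guarantee is informative only when the number $N$ of snapshots is at least of the order of the inverse probability of the rarest product. For uniformly sampled words with distinct products, this means $N\gtrsim 2^{lh(\mathbf G)}$, with $h(\mathbf G)$ the entropy.

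Multiple Lyapunov functions and noise were treated by Banse et al. (2022b, 2023), where the $l$-step bound still scales with the number of paths of length $l$. Vuille et al. (2026) compare scenario methods with identification.

The exponential cost looks unavoidable. The worst-case growth is usually displayed only by exponentially unlikely trajectories (see Sert, 2019), and a smaller sample contains none of them.

**Contributions.** We show that these trajectories need not be seen. For invertible modes, the fluctuations of typical trajectories determine the worst case.

- For strongly irreducible and proximal systems, a linear combination of empirical cumulants of $\ln\|x_l\|$ estimates $\ln\rho$ to any fixed accuracy from polynomially many snapshots (Theorem 2).
- With no assumption besides invertibility, two systems with different CJSRs have snapshot laws at total variation distance at least $l^{-c}$ for large $l$ (Theorem 3). Hence, within any countable class of such systems, polynomially many noise-free snapshots give the CJSR exactly (Corollary 4).
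- Invertibility cannot be dropped, and the degree must depend on the systems (Proposition 5).

These results describe the dependence on an imposed length $l$. The degrees and constants are not effective, and we claim no gain when $l$ can be chosen freely.

Several ingredients are known. The moment exponent defined below was proved analytic for independent matrices by Le Page (1982) and Guivarc'h and Le Page (2016); see Bougerol (1988) and Park and Piraino (2022) for Markov dependence. Proposition 1 is a locally uniform Markov version of their results. Cumulant expansions of this exponent are common in physics (Crisanti et al., 1993). Re-expanding a series through a conformal map is classical, and is used algorithmically by Barvinok (2016). To our knowledge, Theorems 2 and 3 are new, even for arbitrary switching in general dimension.

**Outline.** Section 2 gives the definitions, the cited tools and the problem. Section 3 states and proves the results.

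## 2. Problem setting

### 2.1 Preliminaries

**Constrained joint spectral radius.** An automaton $\mathbf G(V,E)$ is a finite, strongly connected, directed graph whose edges are labelled by modes. We write $A_e$ for the matrix on the edge $e$. For a path $w=e_1\cdots e_l$, we set $|w|=l$ and $A_w=A_{e_l}\cdots A_{e_1}$, and $t(w)$ is its last node. A *loop* is a closed path. Then
$$\rho=\rho(\mathbf G,\mathbf\Sigma)=\lim_{l\to\infty}\max_{|w|=l}\|A_w\|^{1/l}.$$
The entropy $h(\mathbf G)$ is the exponential growth rate, in base $2$, of the number of accepted words.

**Moment exponent.** The edges carry transition probabilities $p_e>0$, and $p_w=\prod_i p_{e_i}$. For $q\ge0$ and invertible modes, let
$$\Lambda(q)=\lim_{l\to\infty}\frac1l\ln\sum_{|w|=l}p_w\|A_w\|^q .$$
Let $\bar h$ be any number such that $p_w\ge c\,2^{-\bar h|w|}$ for some $c>0$ and all paths. For the uniform walk, one can take the binary logarithm of the largest out-degree. For the maximal-entropy walk on a deterministic automaton, one can take $h(\mathbf G)$. Comparing the sum with the largest norm gives
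$$\frac{\Lambda(q)}q\le\ln\rho\le\frac{\Lambda(q)+\bar h\ln2}{q}\qquad(q>0),\tag{1}$$
as in Blondel and Nesterov (2005) and Legat et al. (2019).

**Regular systems.** A semigroup in $GL_n(\mathbb R)$ is *strongly irreducible* if it preserves no finite union of nonzero proper subspaces. We call it *regular* if, in addition, it contains a *proximal* matrix, that is, one whose eigenvalue of largest modulus is unique and simple.

A system is *regular* if its modes are invertible and the loops at some node form a regular semigroup. A *compact class* is a finite union of families in which $\mathbf G$ and $(p_e)$ are fixed and $\mathbf\Sigma$ ranges over a compact set.

**Cited tools.** We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants.

**(F1)** (Furstenberg and Guivarc'h–Raugi; see Bougerol and Lacroix, 1985.) Let $Y_i\in GL_n(\mathbb R)$, $n\ge2$, be i.i.d. with $\mathbb E\ln^+\|Y_1^{\pm1}\|<\infty$ and with support generating a regular semigroup. There are $\gamma_1>\gamma_2$ such that, for each $x\neq0$, almost surely
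$$\tfrac1j\ln\|Y_j\cdots Y_1x\|\to\gamma_1,\qquad \tfrac1j\ln\|\wedge^2(Y_j\cdots Y_1)\|\to\gamma_1+\gamma_2 .$$

**(F2)** (Hennion, 1993; Keller and Liverani, 1999.) Let $\mathcal B$ be a space of Hölder functions on a compact metric space, with seminorm $[\cdot]$. Let the operators $Q_t$ be uniformly bounded on $\mathcal B$ and for the sup norm. Suppose that
$$[Q_t^lf]\le\tau_0[f]+C\|f\|_\infty$$
for some $l$ and $\tau_0<1$, and that $Q_t\to Q_{t_0}$ as operators from $\mathcal B$ to the sup norm. Then the essential spectral radii are at most $\tau_0^{1/l}$.

On any closed subset of the resolvent set of $Q_{t_0}$ lying outside the closed disc of that radius, the resolvents are uniformly bounded for $t$ near $t_0$. The spectral projection around an isolated eigenvalue outside that disc keeps its rank, and converges as an operator from $\mathcal B$ to the sup norm.

**(F3)** A semigroup is regular if its Zariski closure in $GL_n(\mathbb R)$ is regular (Goldsheid and Margulis, 1989). If $\Gamma\subset GL(W)$ is strongly irreducible, then for some $\nu\ge1$ there is a subquotient representation $\varphi$ of $\wedge^\nu W$ such that $\varphi(\Gamma)$ is regular and $\|\varphi(g)\|\asymp\|g\|^\nu$ on $\Gamma$ (Benoist and Quint, 2016).

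**(F4)** A finitely generated subgroup of $GL_n(\mathbb C)$ has a normal subgroup of finite index all of whose subgroups have connected Zariski closure. Any neat normal subgroup of finite index will do (Raghunathan, 1972, Theorem 6.11).

We also use three standard facts. The Zariski closure of a subsemigroup of $GL_n$ is a group. On a connected complex algebraic group, every nonzero power map has dense image. The CJSR of a block triangular system is the largest CJSR of its diagonal blocks.

*Remark.* If $h(\mathbf G)>0$, then Lebesgue-almost every $\mathbf\Sigma$ gives a regular system. This is clear for $n=1$. For $n\ge2$, take two loops at one node with non-commuting label words. By Breuillard et al. (2012), for some complex $\mathbf\Sigma$ their matrices generate a free Zariski-dense subgroup of $SL_n(\mathbb C)$. They then act irreducibly on $\mathfrak{sl}_n(\mathbb C)$ and have infinite projective order. Both properties pass to almost every real $\mathbf\Sigma$. Together they force the Zariski closure to contain $SL_n$, so (F3) applies.

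### 2.2 Problem formulation

A *system* $S$ consists of $\mathbf G$, $\mathbf\Sigma$, the transition probabilities and a law for the initial node. This includes the uniform walk of Banse et al. (2022a).

To produce a snapshot, we draw $x$ uniformly on the unit sphere and, independently, a random path $w$ of length $l$. We observe $(x,A_wx)$. The nodes, the modes and the intermediate states are hidden. The problem is to infer $\rho$ from $N$ independent snapshots, with $N$ growing as slowly as possible with $l$.

For two systems of the same dimension, $d_l(S,S')$ denotes the total variation distance between their snapshot laws. It equals the distance between the laws of $A_w$. Indeed, for almost every $x$, the map $A\mapsto Ax$ is injective on the finitely many products of the two systems.

## 3. Main results

We first show that the Taylor coefficients of $\Lambda$ at $0$ govern typical trajectories and determine $\Lambda$ on the whole half-line. This yields the estimator. We then remove the regularity assumption, and we end with lower bounds.

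**Proposition 1.** *Let $\mathcal C$ be a compact class of regular systems and let $s>0$. There are $\eta>0$, $M<\infty$ and $\tau\in(0,1)$ such that the following holds for every system in $\mathcal C$.*

*(i) $\Lambda$ extends holomorphically to the complex $\eta$-neighbourhood of $[0,s]$, where $|\Lambda|\le M$.*

*(ii) Let $d$ be the period of $\mathbf G$. For a node $u$, a unit vector $x$, a set $V'\subset V$ and an invertible matrix $B$,*
$$\sum_{w:\,u\to V',\ |w|=l}p_w\|BA_wx\|^z=c_{l\bmod d}(z)\,e^{l\Lambda(z)}+O(\tau^l)\qquad(|z|<\eta),\tag{2}$$
*where the $c_j$ are bounded and holomorphic. The bounds depend only on $\mathcal C$ and $B$.*

*Proof.* In Steps 1–3, we fix a system in $\mathcal C$ and $q\ge0$, and write $\Lambda=\Lambda(q)$. Let $v_0$ be a node with a regular loop semigroup, and let $g$ be a proximal loop matrix at $v_0$.

*Step 1: growth bounds.* For $x\ne0$ and nodes $u,v$, the vectors $A_ax$ over paths $a:u\to v$ span $\mathbb R^n$. By compactness, there are $c>0$ and $l_1$ such that, for all $u,v$ and all nonzero matrices $X,X'$,
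$$\|X'A_aX\|\ge c\|X'\|\|X\|\quad\text{for some }a:u\to v,\ |a|\le l_1.\tag{3}$$
Let $Z_l(u,X)=\sum p_w\|A_wX\|^q$, the sum being over paths of length $l$ from $u$, and let $Z_l=\sum_uZ_l(u,I)$. Placing a path given by (3) before each path of length $l$ shows that
$$\sum_{j\le l_1}Z_{l+j}(u,X)\ge c'Z_l\|X\|^q .$$
Also $Z_{l+j}(u,X)\le CZ_l(u,X)$ for $j\le l_1$. Hence $Z_l(u,X)\asymp Z_l\|X\|^q$, and so $Z_{l+j}\asymp Z_lZ_j$. Fekete's lemma gives
$$Z_l(u,X)\asymp e^{l\Lambda}\|X\|^q.\tag{4}$$
Taking $X$ of rank one gives the same estimate for vectors.

*Step 2: contraction.* Represent lines by unit vectors, with distance $\|x\wedge y\|$. For functions on $V\times\mathbb P^{n-1}$, let $[f]$ be the largest $\alpha$-Hölder seminorm of the maps $f(u,\cdot)$. Define
$$L_zf(u,x)=\sum_{e\text{ leaving }u}p_e\|A_ex\|^zf(t(e),A_ex).$$
A matrix $A$ multiplies the distance between $x$ and $y$ by at most $\|\wedge^2A\|/(\|Ax\|\|Ay\|)$. In each term of $L_z^lf(u,x)-L_z^lf(u,y)$, attach the weight of smaller modulus to the difference of the values of $f$. This gives
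$$[L_z^lf]\le D_l(\operatorname{Re}z)\,[f]+C_l\|f\|_\infty,\tag{5}$$
where $C_l$ is locally bounded in $(\mathbf\Sigma,z)$, can be taken to be zero at $z=0$, and
$$D_l(q)=\max_{u,x,y}\sum_{w\text{ from }u,\ |w|=l}p_w\big(\|A_wx\|\|A_wy\|\big)^{q/2-\alpha}\|\wedge^2A_w\|^\alpha .$$
We claim that $D_l(q)<e^{l\Lambda}$ for some $\alpha\in(0,1]$ and some $l$. This is trivial for $n=1$, so let $n\ge2$.

Suppose first that $q=0$. Apply (F1) to the excursions from $v_0$, whose lengths have exponential tails. We obtain $\lambda_1>\lambda_2$ such that, from every $(u,x)$, almost surely
$$l^{-1}\ln\|A_wx\|\to\lambda_1,\qquad l^{-1}\ln\|\wedge^2A_w\|\to\lambda_1+\lambda_2 .$$
Thus the continuous function $\sum_ep_e\ln\|A_ex\|$ has mean $\lambda_1$ under every stationary law of the chain on $V\times\mathbb P^{n-1}$. Limits of time-averaged laws are stationary, even when the starting point varies. Therefore $l^{-1}\mathbb E\ln\|A_wx\|\to\lambda_1$ uniformly in $(u,x)$.

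For a large fixed $l$, the bounded variable $\ln\big(\|\wedge^2A_w\|/(\|A_wx\|\|A_wy\|)\big)$ consequently has mean at most $-1$, for all $u,x,y$. A small $\alpha$ then gives $D_l(0)<1$.

Suppose now that $q>0$. Take $\alpha=\min(1,q/2)$ and $\psi(X)=\|X\|^{q-2\alpha}\|\wedge^2X\|^\alpha$. This function is submultiplicative and at most $\|X\|^q$. Each term of $D_l(q)$ is at most $p_w\psi(A_w)$. Set
$$\Psi(u,X)=\limsup_l e^{-l\Lambda}\sum_{w\text{ from }u,\ |w|=l}p_w\psi(A_wX),\qquad\Phi(u,X)=\liminf_le^{-l\Lambda}Z_l(u,X).$$
It suffices to prove that $\Psi=0$. By (4), $\Psi\le C\psi(X)$ and $\Phi\asymp\|X\|^q$, so $b=\sup_{u,\,X\ne0}\Psi/\Phi$ is finite.

Assume that $b>0$, and put $U=b\Phi-\Psi\ge0$. Splitting off the first edge gives $U(u,X)\ge e^{-\Lambda}\sum_ep_eU(t(e),A_eX)$. Hence, for every path $w$ from $u$,
$$U(u,X)\ge e^{-|w|\Lambda}p_w\,U(t(w),A_wX).\tag{6}$$
Use (3) with $X'=g^j$ and $v=v_0$, and let $w$ be the resulting path with matrix $g^jA_a$. Then
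$$\frac{\psi(A_wX)}{\|A_wX\|^q}\le C\left(\frac{\|\wedge^2g^j\|}{\|g^j\|^2}\right)^{\alpha},$$
which tends to $0$ as $j\to\infty$. So for one $j$, independent of $(u,X)$, we have $U\ge b\Phi/2$ at $(t(w),A_wX)$. Since $|w|$ is bounded, (6) gives $U\ge c''\Phi$ everywhere, with $c''>0$. This contradicts the definition of $b$ and proves the claim.

*Step 3: a simple eigenvalue.* By (4) and (5), $Q=e^{-\Lambda}L_q$ has bounded powers on the Hölder space. By (F2), its essential spectral radius is below $1$. Its eigenvalues of modulus $1$ are therefore isolated and semisimple. The Cesàro averages of $Q^l1$ converge to a fixed function $f_0$, which is bounded away from zero by (4).

Let $f$ be any real fixed function. The set where $f/f_0$ is maximal is closed, and every edge maps it into itself. By irreducibility, it contains a point $(v_0,x)$ with $x$ outside the repelling hyperplane of $g$. It therefore contains the attracting line of $g$ at $v_0$. So does the set where $f/f_0$ is minimal. Thus $f/f_0$ is constant, and $e^\Lambda$ is a simple eigenvalue of $L_q$.

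*Step 4: perturbation.* The quantity $D_l$ is continuous in $(\mathbf\Sigma,\operatorname{Re}z)$. Also, $L_z$ is continuous in $(\mathbf\Sigma,z)$ as an operator from the Hölder norm to the sup norm. So (F2) applies near the given system and near $z=q$.

The operator $L_z$ thus has a single simple eigenvalue $\lambda(z)$ near $e^{\Lambda}$, and it is holomorphic in $z$. For real $z$, its spectral projection sends $1$ to a real function close to $f_0$, which is therefore positive. By (4), $\lambda(z)=e^{\Lambda(z)}$ for such $z\ge0$ and nearby systems in $\mathcal C$. Cover $\mathcal C\times[0,s]$ by finitely many of these neighbourhoods. The local extensions $\ln\lambda$ agree by the identity theorem, which proves (i).

At $z=0$, (5) shows that eigenfunctions for eigenvalues of modulus $1$ depend only on the node. By the Perron–Frobenius theorem, these eigenvalues are the $d$-th roots of unity $\omega$, and they are simple. Multiplication by $\omega^j$ on the $j$-th cyclic class of nodes conjugates $L_z$ to $\omega L_z$. Hence the eigenvalue near $\omega$ is $\omega e^{\Lambda(z)}$.

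By (F2), the remaining part of $L_z^l$ is uniformly $O(\tau^l)$. Applying $L_z^l$ to the function $\mathbf 1_{V'}(u)\|Bx\|^z$ gives (ii). ∎

**An explicit estimator.** We use only the gains, and we allow them to be measured with multiplicative noise. The data are
$$Y_i=\ln\|A_{w_i}x_i\|+\xi_i,\qquad i=1,\dots,N.$$
The $\xi_i$ are i.i.d., independent of the trajectories, and satisfy $|\xi_i|\le\bar\xi$. Their law is unknown.

Let $\hat\kappa_j$ be the $j$-th cumulant of the empirical distribution of the $Y_i$. Let ${i\brack j}$ be the unsigned Stirling numbers of the first kind. For $s>0$ and $k\ge2$, define
$$\ln\hat\rho=\frac1l\sum_{j=1}^kt_j\hat\kappa_j,\qquad t_j=\frac1s\Big(\frac{2s}{\ln k}\Big)^j\sum_{i=j}^k{i\brack j}\frac{(1-k^{-1/2})^i}{i!}.\tag{7}$$

**Theorem 2.** *Let $\mathcal C$ be a compact class of regular systems with a common $\bar h$. Fix $\varepsilon>0$ and $\bar\xi\ge0$, and set $s=\max(1,3\bar h/\varepsilon)$. For every sufficiently large $k$, there are $C$ and $l_0$ with the following property. For every system in $\mathcal C$, every $\beta\in(0,1)$, every $l\ge l_0$ and every $N\ge Cl^{k-2}/(1-\beta)$,*
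$$\mathbb P\big(e^{-\varepsilon}\hat\rho\le\rho(\mathbf G,\mathbf\Sigma)\le e^{\varepsilon}\hat\rho\big)\ge\beta .$$

*Proof.* By (1), $|\ln\rho-\Lambda(s)/s|\le\varepsilon/3$. We bound three further errors.

*Truncation.* Put $\delta=2s/\ln k$, $\zeta_0=1-k^{-1/2}$ and $\zeta_1=1-k^{-1/2}/2$. The map $\zeta\mapsto-\delta\ln(1-\zeta)$ sends $\zeta_0$ to $s$. It sends the disc $|\zeta|\le\zeta_1$ into the $2\delta$-neighbourhood of $[0,s]$. For large $k$, Proposition 1(i) shows that $F(\zeta)=\Lambda(-\delta\ln(1-\zeta))$ is holomorphic and bounded by $M$ on this disc.

We have $\Lambda(0)=0$ and $(-\ln(1-\zeta))^j/j!=\sum_i{i\brack j}\zeta^i/i!$. So the degree-$k$ Taylor polynomial of $F$ takes the value $s\sum_jt_j\Lambda^{(j)}(0)$ at $\zeta_0$. Since $\zeta_0/\zeta_1\le1-k^{-1/2}/2$, Cauchy's estimates give
$$\Big|\frac{\Lambda(s)}s-\sum_{j\le k}t_j\Lambda^{(j)}(0)\Big|\le2M\sqrt k\,e^{-\sqrt k/2}.$$
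This is at most $\varepsilon/3$ for large $k$. Fix such a $k$.

*Bias.* Average (2), with $B=I$ and $V'=V$, over the initial condition. On a fixed disc where $|e^{\Lambda(z)}|\ge\tau$, the holomorphic function $e^{-l\Lambda(z)}\mathbb E\|A_wx\|^z$ is bounded uniformly in $l$ and equals $1$ at $0$. It therefore has a bounded logarithm on a smaller fixed disc. The independent noise adds $O(1)$ to each cumulant. Hence the true cumulants of $Y_1$ satisfy
$$\kappa_j=l\Lambda^{(j)}(0)+O(1)\qquad(j\le2k).\tag{8}$$
For large $l$, replacing $\Lambda^{(j)}(0)$ by $\kappa_j/l$ thus costs at most $\varepsilon/6$.

*Sampling.* By (8), $(Y_1-\kappa_1)/\sqrt l$ has bounded moments up to order $2k$. Let $a\in(0,1]$. By Chebyshev's inequality, its first $k$ empirical moments are within $a$ of the true ones, except with probability $C_1/(Na^2)$.

Cumulants are polynomials in the moments, so on this event $|\hat\kappa_j-\kappa_j|\le C_2\,a\,l^{j/2}$ for $j\le k$. Take $a=a_0l^{1-k/2}$, with $a_0$ small enough that the resulting error in (7) is at most $\varepsilon/6$. The failure probability is at most $C_1l^{k-2}/(a_0^2N)$. ∎

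*Remark.* None of the samples needs to display the growth rate that (7) estimates. Let $\lambda=\Lambda'(0)$. By (4) and Markov's inequality, $\mathbb P(\|A_wx\|>e^{l(\lambda+a)})$ is exponentially small for each $a>0$. So if $\lambda<0<\ln\rho$, then with high probability all of the polynomially many observed trajectories contract. The scenario program of Banse et al. (2022a) then has a value below $1$, while (7), with $\varepsilon$ small, detects the instability.

**Systems with invertible modes.** Without regularity, (8) can fail, and the worst case may come from a block that is negligible along typical trajectories. Noise-free snapshots still determine the CJSR.

**Theorem 3.** *Let $S$ and $S'$ be systems of the same dimension with invertible modes, on possibly different automata. If $\rho(S)\ne\rho(S')$, there is $c<\infty$ such that*
$$d_l(S,S')\ge l^{-c}\quad\text{for all sufficiently large }l.$$
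*Hence $O\big(l^{2c}\ln\frac2{1-\beta}\big)$ snapshots distinguish $S$ from $S'$ with confidence $\beta$.*

*Proof.* The second assertion follows from the first by Hoeffding's inequality. Suppose that the first fails. Then there is an infinite set $\mathcal L$ of lengths along which $d_l=O(l^{-j})$ for every $j$. We show that $\rho(S)=\rho(S')$, passing freely to infinite subsets of $\mathcal L$. The plan is to find an event, defined by the product alone, on which both systems reduce to regular ones.

*Step 1: covers.* Let $\Gamma$ be the group generated by the modes of both systems. Given a homomorphism $\pi$ from $\Gamma$ to a finite group, the *$\pi$-cover* of an automaton has nodes $(v,\theta)$. Each edge $e:v\to v'$ gives edges $(v,\theta)\to(v',\pi(A_e)\theta)$, with the same matrix and probability. We start the walk with $\theta=1$, which leaves the law of $A_w$ unchanged.

Every component of the cover is strongly connected. Every path of the original automaton lifts to each component, so each component has the original CJSR.

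Replace both automata by their covers for the finite quotient given by (F4). From now on, any group generated by loop matrices, or by their quotients, has connected Zariski closure in $GL_n(\mathbb C)$.

*Step 2: cosets.* A *type* $\iota$ consists of one of the two systems, a possible initial node $u$ and a final node $v$ in the same component. Let $H_\iota$ be the Zariski closure of the loop matrices at $u$. Let $K_\iota$ be the Zariski closure of
$$R_\iota=\{A_a^{-1}A_b:\ a,b\text{ loops at }u,\ |a|=|b|\}.$$
We check that $K_\iota$ is a group. For loops with $|a|=|b|$, we have $A_a^{-1}R_\iota A_b\subset R_\iota$, and so $A_a^{-1}K_\iota A_b\subset K_\iota$. Equality holds, since descending chains of closed sets stabilize. Taking $a=b$ shows that loop matrices normalize $K_\iota$. It follows that $R_\iota K_\iota\subset K_\iota$. Hence $K_\iota$ is a connected normal subgroup of $H_\iota$.

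Appending a return path from $v$ to $u$ shows that all products of type $\iota$ and length $l$ lie in one left coset of $K_\iota$. Call this coset $T_{\iota,l}$, and set $T_{\iota,l}=\emptyset$ if there is no such product.

We claim that if $l\ne l'$ and both cosets are nonempty, then
$$H_\iota\text{ is the closed group generated by }T_{\iota,l}^{-1}T_{\iota,l'}.\tag{9}$$
Indeed, that group lies in $H_\iota$. It contains $K_\iota$ and an element $A_a^{-1}A_b$, where $a,b$ are loops with $|b|-|a|=l'-l$. Modulo $K_\iota$, a loop matrix depends only on the length of the loop. So loop matrices commute modulo $K_\iota$, and every loop $a'$ satisfies
$$A_{a'}^{\,l'-l}\equiv(A_a^{-1}A_b)^{|a'|}.$$
The group thus contains the $(l'-l)$-th power of every element of $H_\iota$. These powers are dense, which proves (9).

*Step 3: isolating one coset.* Shrink $\mathcal L$ so that it does not depend on $l$ which of the $T_{\iota,l}$ are empty and which coincide. Discard the types with empty cosets. Choose a type $\iota_0$ for which $\dim K_{\iota_0}$ is largest, and say that it belongs to $S$. Write $K$, $H$ and $T_l$ for its groups and cosets.

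Call $\iota$ *good* if $T_{\iota,l}=T_l$. By (9), every good type has $H_\iota=H$. A type that is not good but has $K_\iota=K$ has its coset disjoint from $T_l$. Let $J$ be the set of remaining types. For $\iota\in J$, maximality and connectedness show that $K\cap K_\iota$ is a proper closed subgroup of $K$.

The cosets of the types in $J$ may meet $T_l$. We exclude them by a congruence condition. First, there are loops $a_0,\dots,a_{|J|}$ of a common length at the initial node of $\iota_0$ such that
$$A_{a_i}^{-1}A_{a_j}\notin K_\iota\qquad(i\ne j,\ \iota\in J).\tag{10}$$
We construct them inductively. Given $a_0,\dots,a_r$, take two loops $b,b'$ of equal length. Follow each $a_i$ by $b$, which leaves the existing quotients unchanged, and add the loop $a_0$ followed by $b'$.

The new quotients are $A_{a_i}^{-1}yA_{a_0}$, with $y=A_b^{-1}A_{b'}$, and their inverses. Each map $y\mapsto A_{a_i}^{-1}yA_{a_0}$ is a bijection of $K$. So (10) excludes only finitely many proper closed subsets of the irreducible variety $K$. Since $R_{\iota_0}$ is dense in $K$, a suitable $y$ exists.

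For each quotient $\gamma$ and type $\iota$ in (10), choose a polynomial $P$ vanishing on $K_\iota$ with $P(\gamma)\ne0$. Consider the ring generated by the entries of all modes and their inverses, the coefficients of these polynomials, and the numbers $1/P(\gamma)$. It is finitely generated, so its quotient by a maximal ideal is a finite field. Reduction gives a homomorphism $\pi$ from $\Gamma$ to a finite group with
$$\pi(A_{a_i}^{-1}A_{a_j})\notin\pi(K_\iota\cap\Gamma)\qquad(i\ne j,\ \iota\in J).$$

For large $l\in\mathcal L$, there is a path $w$ of type $\iota_0$ and length $l-|a_0|$, because $|a_0|$ is a multiple of the period. For each $\iota\in J$, at most one index $j$ has $\pi(A_wA_{a_j})\in\pi(T_{\iota,l}\cap\Gamma)$. So some $\theta=\pi(A_wA_{a_j})$ avoids all these sets. Shrink $\mathcal L$ to make $\theta$ constant, and put
$$\mathcal E_l=\{A\in T_l\cap\Gamma:\ \pi(A)=\theta\}.$$
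A sampled product of either system lies in $\mathcal E_l$ exactly when its type is good and its image under $\pi$ is $\theta$. For each $l\in\mathcal L$, this happens for some path of type $\iota_0$.

*Step 4: a common regular representation.* Let $H_{\mathbb R}=H\cap GL_n(\mathbb R)$. Consider a good type $\iota$, with initial node $u$ and final node $v$. For every node $v'$ of its component, let $g_{v'}$ be the matrix of a path from $u$ to $v'$, with $g_u=I$. For an edge $e:v'\to v''$, set
$$B_e=g_{v''}^{-1}A_eg_{v'}.$$
This is a quotient of two loop matrices at $u$, so $B_e\in H_{\mathbb R}$. The change of coordinates preserves the CJSR and the loop matrices at $u$.

Fix the matrix $g$ of one path of type $\iota_0$, so that $T_l\subset gH$. For paths $w$ of a good type $\iota$, we then have $g^{-1}A_w=b_\iota B_w$, where $b_\iota=g^{-1}g_v\in H_{\mathbb R}$.

Take a composition series of $\mathbb R^n$ under $H_{\mathbb R}$. On one of its factors $W$, the matrices $B_e$ of type $\iota_0$ have CJSR equal to $\rho(S)$. The action of $H_{\mathbb R}$ on $W$ is strongly irreducible, because $H$ is connected and $H_{\mathbb R}$ is dense in it. Let $\varphi$ and $\nu$ be given by (F3) for this action.

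For each good $\iota$, place the matrices $\varphi(B_e)$ on the component of $(u,1)$ in the $\pi$-cover. Every loop at $u$, repeated $|\pi(\Gamma)|$ times, lifts to a loop at $(u,1)$. So the matrices $B_a$ of loops at $(u,1)$ are still Zariski dense in $H$, and the new system is regular by (F3). Its moment exponent $\Lambda_\iota$ is analytic on $[0,\infty)$ by Proposition 1. By (1),
$$\lim_{q\to\infty}\frac{\Lambda_\iota(q)}q\le\nu\ln\rho(\text{system of }\iota),\quad\text{with equality for }\iota=\iota_0.\tag{11}$$

*Step 5: comparing moments.* Fix a unit vector $x$ in the space of $\varphi$. For $A\in\mathcal E_l$, set $\chi(A)=\ln\|\varphi(g^{-1}A)x\|$. We have $|\chi|\le Cl$ on the sampled products of both systems that lie in $\mathcal E_l$.

Shrink $\mathcal L$ to one residue class modulo all periods of the covers. Apply (2) to each good type, with $B=\varphi(b_\iota)$ and final node $(v,\theta)$. For $z$ near $0$, this gives
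$$\mathbb E_S[\mathbf 1_{\mathcal E_l}e^{z\chi}]-\mathbb E_{S'}[\mathbf 1_{\mathcal E_l}e^{z\chi}]=G(l,z)+O(\tau^l),\qquad G(l,z)=\sum_{\iota\text{ good}}\pm c_\iota(z)e^{l\Lambda_\iota(z)},\tag{12}$$
with the sign $+$ for $S$ and $-$ for $S'$.

Each $c_\iota(0)$ is a limit of probabilities, so it is nonnegative. Moreover $c_{\iota_0}(0)>0$. Indeed, by Step 3, the required final node can be reached at the times $l\in\mathcal L$ in a finite irreducible chain.

Differentiate (12) $j$ times at $z=0$. The left side is at most $2(Cl)^jd_l$ in modulus, which tends to $0$ along $\mathcal L$. The derivative of the error term tends to $0$ by Cauchy's estimates. Since $\Lambda_\iota(0)=0$, the quantity $\partial_z^jG(l,0)$ is a polynomial in $l$. It must therefore be the zero polynomial.

As this holds for every $j$, we get $G(l,z)=0$ for all real $l$ and all $z$ near $0$. Group together the terms with the same function $\Lambda_\iota$. At all but isolated points $z$, the distinct functions take distinct values. Linear independence of exponentials in $l$ then shows that the coefficient of each group vanishes identically.

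The group containing $\iota_0$ cannot consist only of types of $S$, for its coefficient would be positive at $0$. So some good type $\iota_1$ of $S'$ has $\Lambda_{\iota_1}=\Lambda_{\iota_0}$ near $0$. By analyticity, the equality holds on $[0,\infty)$, and (11) gives $\rho(S)\le\rho(S')$.

Finally, $K_{\iota_1}=K$ also has the largest dimension. Repeating Steps 3–5 with $\iota_1$ in place of $\iota_0$ gives the reverse inequality. ∎

A minimum-distance argument in the style of Yatracos (1985) turns this separation into an estimator. It applies, for instance, to the class of all systems of a given dimension with invertible rational modes and rational probabilities. No bound on the size of the automaton or of the entries is needed.

**Corollary 4.** *Let $S_1,S_2,\dots$ be systems of dimension $n$ with invertible modes. There is one estimator, using noise-free snapshots, with the following property. For each $j$, there are $c$ and $l_0$ such that, if the data come from $S_j$, $l\ge l_0$ and $N\ge l^c$, then it returns exactly $\rho(S_j)$ with probability at least $1-2l^2e^{-2N^{1/3}}$.*

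*Proof.* For each pair $i,i'\le l$, choose an event attaining $d_l(S_i,S_{i'})$. Find the first $i\le l$ for which the probabilities of all these events under $S_i$ are within $N^{-1/3}$ of their empirical frequencies. Return $\rho(S_i)$, or $0$ if there is no such $i$.

For $l\ge j$, Hoeffding's inequality shows that the true index $j$ qualifies with the stated probability. In that case $i\le j$ and $d_l(S_i,S_j)\le2N^{-1/3}$. For large $c$ and $l$, Theorem 3 excludes each of the finitely many $i<j$ with $\rho(S_i)\ne\rho(S_j)$. ∎

**Lower bounds.** Part (ii) of the next result uses Prouhet's partition. It also uses the known principle that matching moments makes sums of integer variables close (see Daskalakis and Papadimitriou, 2015).

**Proposition 5.** *In each case below, there are a stable and an unstable system that no test can distinguish with confidence $2/3$ from fewer than the stated number of snapshots, for some $c>0$.*

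*(i) With singular modes allowed, on any deterministic automaton with its maximal-entropy walk: $c\,2^{lh(\mathbf G)}$.*

*(ii) With positive scalar modes, under uniform arbitrary switching among $2^k$ modes, $k\ge2$: $c\,l^{k/2-1}$.*

*Proof.* Any such test requires $Nd_l\ge1/3$.

(i) Let $\sigma_1\cdots\sigma_n$ label a cycle of $\mathbf G$. Let $A_\sigma$ send the $j$-th basis vector of $\mathbb R^n$ to the next one, cyclically, if $\sigma=\sigma_j$, and to $0$ otherwise. The CJSR is $1$, so $\mathbf\Sigma/2$ is stable and $2\mathbf\Sigma$ is unstable. At most $n$ words of length $l$ give a nonzero product, and each has probability $O(2^{-lh(\mathbf G)})$. Hence $d_l=O(2^{-lh(\mathbf G)})$.

(ii) Let $m=2^k$. Split $\{0,\dots,2m-1\}$ into $I_0$ and $I_1$ according to the parity of the sum of binary digits. The two systems with modes $2^{j-2m+3/2}$, for $j\in I_0$ and for $j\in I_1$, have radii $2^{1/2}$ and $2^{-1/2}$ in some order. We have
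$$\sum_{j\in I_0}z^j-\sum_{j\in I_1}z^j=\prod_{i=0}^k(1-z^{2^i}).$$
So the characteristic functions of the uniform laws on $I_0$ and $I_1$ differ by $O(|t|^{k+1})$. Each set contains two consecutive integers, so both functions are at most $e^{-at^2}$ in modulus on $[-\pi,\pi]$, for some $a>0$.

By Fourier inversion, the atoms of the two $l$-fold sums differ by at most
$$C\int_{\mathbb R} l\,|t|^{k+1}e^{-a(l-1)t^2}\,dt=O(l^{-k/2}).$$
There are $O(l)$ atoms, so $d_l=O(l^{1-k/2})$. ∎

*Remark.* The multiplicative noise of Theorem 2 cannot be replaced by additive Gaussian noise of fixed size. If a regular system has $\Lambda'(0)<0$, choose $q\in(0,1]$ with $\Lambda(q)<0$. Its noisy snapshots then differ from pure noise by $O(\mathbb E\|A_wx\|^q)=O(e^{l\Lambda(q)})$ in total variation. Separating two such systems takes exponentially many snapshots.

## 4. Conclusion

We asked whether the exponential cost $2^{lh(\mathbf G)}$ of data-driven stability guarantees comes from the problem or from the method. With singular modes, it can come from the problem. With invertible modes and noise-free data, any two systems with different CJSRs are separated by polynomially many snapshots. For regular systems, an explicit formula gives two-sided guarantees from noisy gains, uniformly on compact classes.

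Two questions remain open. The first is to bound the degrees effectively; Proposition 5(ii) shows that they can be as large as $h(\mathbf G)/2-1$. The second is whether, at fixed accuracy, one degree serves all noise-free systems of bounded size whose modes and inverses are bounded, including those close to reducible ones.
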